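\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assSC}{Assumption SC}
\newtheorem*{assASC}{Assumption ASC}
\newtheorem{myalg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{{U_{\mathrm{ad}}}}
\newcommand{\ud}{u^\dagger}
\newcommand{\pd}{p^\dagger}

\numberwithin{equation}{section}

\begin{document}

\title{A short convergence proof for the Bregman iteration with an a priori stopping rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P\"orner proved that an a priori stopping rule makes the Bregman iteration convergent for box-constrained control problems with noisy, possibly non-attainable data. We give a short self-contained proof of this theorem and of the error bound behind it. The proof consists of one pointwise inequality and one telescoping sum, and the iterates for exact data do not occur in it. One further inequality shows that the last iterate converges, and not only the best one.
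\end{abstract}

\section{Introduction}

This note concerns the control problem
\begin{equation}\label{eq:P}\tag{\textbf{P}}
\begin{split}
\text{Minimize} &\quad \frac12\|Su-z\|_Y^2\\
\text{over} &\quad \Uad:=\{u\in L^2(\Omega):\ u_a\le u\le u_b \text{ a.e.}\}.
\end{split}
\end{equation}
Its data are a bounded measurable set $\Omega\subseteq\R^n$, bounds $u_a\le u_b$ in $L^\infty(\Omega)$, a bounded linear operator $S$ from $L^2(\Omega)$ into a Hilbert space $Y$, and a target $z\in Y$. The target need not be attainable, that is, it may lie outside $S(\Uad)$. It is known only through some $z^\delta$ with $\|z-z^\delta\|_Y\le\delta$.

P\"orner and Wachsmuth \cite{PW} adapted the Bregman iteration of Osher et al.\ \cite{OBGXY} to \eqref{eq:P}. For the iterates $u_k^\delta$ computed from $z^\delta$, P\"orner \cite[Theorem 3.5]{P} found an explicit index $k(\delta)$ such that
\[
\min_{1\le j\le k(\delta)}\|\ud-u_j^\delta\|\to0\qquad\text{as }\delta\to0,
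\]
provided the solution $\ud$ satisfies a source condition or an active set condition. His proof passes through the iterates $u_k$ for exact data and needs two separate recursions. The first \cite[Lemma 3.1]{P} controls $u_k^\delta-u_k$. The second controls $u_k-\ud$ and is imported from \cite[Lemma 3.8, Theorem 4.13]{PW}. It relies in turn on a source inequality with an $L^1$ remainder and on an $L^1$ growth estimate that absorbs this remainder \cite[Lemmas 4.11, 4.12]{PW}. The later analysis of inexact steps in \cite{Pinexact} compares perturbed iterates with $\ud$ directly, and it uses the same two $L^1$ lemmas.

Our proof rests on the observation that the active set condition is an approximate source condition, whose source element moves in the direction of the residual $z-S\ud$. This takes a few lines to check pointwise, and it replaces both $L^1$ lemmas and the absorption step. The multiplier of the iteration has exactly the same drift. Once the drift is subtracted, a single telescoping sum remains, in which the noise is handled by completing one square. Thus the sequence $(u_k)_k$ and the stability estimate for $u_k^\delta-u_k$ are not needed.

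The telescoping device itself is not new: it comes from Burger, Resmerita and He \cite{BRH}, and is used for \eqref{eq:P} in \cite[Lemma 3.8, Theorem 4.6]{PW}. For attainable data, noisy iterates are compared directly with the solution in \cite{BRH,FG,FLR}. Infeasible problems with unperturbed data are treated by a dual approach in \cite{ACT}. No result of these papers is used below.

Section \ref{sec:bregman} contains the assumptions, the algorithm and the pointwise inequality. The proof is completed in Section \ref{sec:error}. Section \ref{sec:last} is a supplement on the last iterate and is not needed for P\"orner's theorem.

\paragraph*{Notation.}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and add a subscript for those of $Y$. The projection $P_\Uad$ onto $\Uad$ is pointwise truncation to $[u_a(x),u_b(x)]$. Pointwise statements hold almost everywhere. Results in the references are numbered as in their arXiv versions.

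\section{Bregman iteration}\label{sec:bregman}

Fix a solution $\ud$ of \eqref{eq:P} and put $\pd:=S^*(z-S\ud)$. Optimality gives $(\pd,\ud-u)\ge0$ for all $u\in\Uad$. We may replace $u$ by $\ud$ on any measurable set, so
\begin{equation}\label{eq:sign}
\pd\,(\ud-u)\ge0\quad\text{pointwise, for every }u\in\Uad.
\end{equation}
As in \cite{P}, we suppose throughout that one of the following conditions holds. The second goes back to \cite{WW}.

\begin{assSC}[Source Condition]
$\ud=P_\Uad(S^*w)$ for some $w\in Y$.
\end{assSC}

\begin{assASC}[Active Set Condition]
There are a measurable partition $\Omega=I\cup A$, an element $w\in Y$ and constants $\kappa,c>0$ with these properties:
\begin{enumerate}
\item $\ud=P_\Uad(S^*w)$ on $I$, and $\pd\ne0$ on $A$;
\item $|\{x\in A:\ 0<|\pd(x)|<\eps\}|\le c\,\eps^\kappa$ for every $\eps>0$;
\item $S^*w\in L^\infty(\Omega)$.
\end{enumerate}
\end{assASC}

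Let $(\alpha_k)_{k\ge1}$ be a bounded sequence of positive numbers. Put $\gamma_0:=0$ and, for $k\ge1$,
\[
\gamma_k:=\sum_{i=1}^k\frac1{\alpha_i},\qquad
\rho_k:=\begin{cases}0&\text{under SC},\\ \gamma_k^{-\kappa}&\text{under ASC}.\end{cases}
\]
Boundedness of $(\alpha_k)_k$ serves only to ensure $\gamma_k\to\infty$.

Let $J(u):=\frac12\|u\|^2$ on $\Uad$ and $J:=+\infty$ elsewhere. For $\lambda\in\partial J(v)$, its Bregman distance is $D^\lambda(u,v):=J(u)-J(v)-(\lambda,u-v)\ge0$.

\begin{myalg}
Start from $u_0^\delta:=P_\Uad(0)$ and $\lambda_0^\delta:=0$. For $k=1,2,\dots$ set
\begin{align*}
u_k^\delta&:=\operatorname*{argmin}_{u\in\Uad}\ \frac12\|Su-z^\delta\|_Y^2+\alpha_kD^{\lambda_{k-1}^\delta}(u,u_{k-1}^\delta),\\
\lambda_k^\delta&:=\lambda_{k-1}^\delta+\frac1{\alpha_k}S^*(z^\delta-Su_k^\delta).
\end{align*}
\end{myalg}

Each step minimizes a strongly convex quadratic function over $\Uad$. Its gradient at the minimizer is $\alpha_k(u_k^\delta-\lambda_k^\delta)$, so
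\begin{equation}\label{eq:vi}
(u_k^\delta-\lambda_k^\delta,\,u-u_k^\delta)\ge0\qquad\text{for all }u\in\Uad.
\end{equation}
This says that $\lambda_k^\delta\in\partial J(u_k^\delta)$, as is also true for $k=0$. Hence the algorithm is well defined.

The regularity assumptions enter only through the next lemma.

\begin{lemma}\label{lem:source}
There is a constant $C$ such that, for all $k\ge1$ and $u\in\Uad$,
\[
(\ud-S^*w-\gamma_k\pd,\ \ud-u)\le C\rho_k.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sign}, the left side is the integral of
\[
f:=(\ud-S^*w)(\ud-u)-\gamma_k|\pd|\,|\ud-u|.
\]
The first product is nonpositive wherever $\ud=P_\Uad(S^*w)$. This settles the case SC, and under ASC it gives $f\le0$ on $I$. In the latter case let $M>0$ bound both $|\ud-S^*w|$ and $u_b-u_a$. Then
\[
f\le(M-\gamma_k|\pd|)\,|\ud-u|\le M^2.
\]
So $f$ can be positive only on $\{x\in A:\ 0<|\pd(x)|<M/\gamma_k\}$, and $\int_\Omega f\le M^2c\,(M/\gamma_k)^\kappa$.
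\end{proof}

From now on we fix such a constant with $C\ge\frac12\|w\|_Y^2$.

\begin{remark}
Under ASC, the lemma says that $w+\gamma_k(z-S\ud)$ is a source element for $\ud$ up to a defect $C\gamma_k^{-\kappa}$. Measuring such a defect is in the spirit of the approximate variational inequalities of \cite{FH}. Splitting $A$ by the size of $|\pd|$ is the usual way to exploit ASC, see \cite[Lemma 4.11]{PW}.
\end{remark}

\section{Error estimate and stopping rule}\label{sec:error}

The stopping rule of \cite{P} compares the quantities
\[
e_k^n:=\delta^2\sum_{i=1}^k\Big(\frac1{\alpha_i^2}+\gamma_{i-1}^2\Big)
\qquad\text{and}\qquad
e_k^r:=1+\sum_{i=1}^k\frac{\rho_i}{\alpha_i}.
\]
Since $\gamma_i=\alpha_i^{-1}+\gamma_{i-1}$, we have
\begin{equation}\label{eq:en}
\frac{\delta^2}2\sum_{i=1}^k\gamma_i^2\le e_k^n.
\end{equation}

\subsection{Error estimate}

\begin{lemma}\label{lem:error}
For all $k\ge1$ and $\delta\ge0$,
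\[
\sum_{i=1}^k\frac1{\alpha_i}\|\ud-u_i^\delta\|^2\le Ce_k^r+e_k^n.
\]
\end{lemma}

\begin{proof}
Taking $u=\ud$ in \eqref{eq:vi} gives
\begin{equation}\label{eq:d}
\|\ud-u_i^\delta\|^2\le d_i:=(\ud-\lambda_i^\delta,\ \ud-u_i^\delta).
\end{equation}
Put
\[
\eta:=z^\delta-z,\qquad h_i:=\frac1{\alpha_i}S(\ud-u_i^\delta),\qquad v_i:=-w+h_1+\dots+h_i.
\]
The update of the multiplier reads
\begin{equation}\label{eq:update}
\lambda_i^\delta-\lambda_{i-1}^\delta=\frac1{\alpha_i}(\pd+S^*\eta)+S^*h_i,
\end{equation}
so $\lambda_i^\delta=S^*w+\gamma_i\pd+S^*(v_i+\gamma_i\eta)$. We insert this into $d_i$ and apply Lemma \ref{lem:source}. As $v_{i-1}=v_i-h_i$, we get
\begin{equation}\label{eq:step}
\begin{split}
\frac{d_i-C\rho_i}{\alpha_i}&\le-(v_i+\gamma_i\eta,\,h_i)_Y\\
&=\frac12\|v_{i-1}\|_Y^2-\frac12\|v_i\|_Y^2-\Big[\frac12\|h_i\|_Y^2+\gamma_i(\eta,h_i)_Y\Big].
\end{split}
\end{equation}
Completing the square shows that the bracket is at least $-\frac12\gamma_i^2\delta^2$. Summing over $i$, with $v_0=-w$, and using \eqref{eq:en} we find
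\[
\sum_{i=1}^k\frac{d_i}{\alpha_i}\le\frac12\|w\|_Y^2+C\sum_{i=1}^k\frac{\rho_i}{\alpha_i}+\frac{\delta^2}2\sum_{i=1}^k\gamma_i^2\le Ce_k^r+e_k^n.\qedhere
\]
\end{proof}

\subsection{A priori stopping rule}

Fix $\tau>0$. For $\delta>0$, the stopping index of \cite{P} is
\[
k(\delta):=\max\{k\ge0:\ e_i^n\le\tau e_i^r\ \text{ for all }1\le i\le k\}.
\]
The following statement comprises \cite[Lemma 3.4, Theorem 3.5]{P} and the quantitative bound obtained in the proof of that theorem.

\begin{theorem}\label{thm:main}
Let SC or ASC hold. Then $k(\delta)$ is finite for every $\delta>0$. As $\delta\to0$, we have $k(\delta)\to\infty$ and
\[
\min_{1\le j\le k(\delta)}\|\ud-u_j^\delta\|^2\le(C+\tau)\,\frac{e^r_{k(\delta)}}{\gamma_{k(\delta)}}\longrightarrow0.
\]
The inequality holds whenever $k(\delta)\ge1$.
\end{theorem}

\begin{proof}
For $k\ge m$ we have $e_k^r/\gamma_k\le e_m^r/\gamma_k+\rho_m$. Letting first $k$ and then $m$ tend to infinity shows $e_k^r/\gamma_k\to0$. By \eqref{eq:en}, $e_k^n/\gamma_k\ge\delta^2\gamma_k/2\to\infty$, so $k(\delta)$ is finite.

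For fixed $m$ and small $\delta$ we have $e_i^n\le\tau\le\tau e_i^r$ for all $i\le m$. Hence $k(\delta)\to\infty$.

Finally, for $k=k(\delta)\ge1$, Lemma \ref{lem:error} gives
\[
\gamma_k\min_{1\le j\le k}\|\ud-u_j^\delta\|^2\le Ce_k^r+e_k^n\le(C+\tau)e_k^r.\qedhere
\]
\end{proof}

\section{Convergence of the last iterate}\label{sec:last}

Theorem \ref{thm:main} does not say which iterate is close to $\ud$. For exact data, \cite{PW} reaches the last iterate through the monotonicity of the Bregman distance to $\ud$, an argument from \cite{OBGXY,BRH}. The same idea combines with \eqref{eq:step} in the presence of noise.

\begin{theorem}\label{thm:last}
Let SC or ASC hold. For all $k\ge1$ and $\delta\ge0$,
\begin{equation}\label{eq:last}
\|\ud-u_k^\delta\|^2\le2C\,\frac{e_k^r}{\gamma_k}+\delta^2\gamma_k.
\end{equation}
In particular, $\|\ud-u_{k(\delta)}^\delta\|^2\le2(C+\tau)\,e^r_{k(\delta)}/\gamma_{k(\delta)}\to0$ as $\delta\to0$.
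\end{theorem}

\begin{proof}
We keep the notation from the proof of Lemma \ref{lem:error} and put
\[
D_i:=D^{\lambda_i^\delta}(\ud,u_i^\delta)=d_i-\tfrac12\|\ud-u_i^\delta\|^2.
\]
By \eqref{eq:d}, $\frac12\|\ud-u_i^\delta\|^2\le D_i\le d_i$. The definition of the Bregman distance, followed by \eqref{eq:update} and \eqref{eq:sign}, gives
\begin{align*}
D_i-D_{i-1}&=-D^{\lambda_{i-1}^\delta}(u_i^\delta,u_{i-1}^\delta)-(\lambda_i^\delta-\lambda_{i-1}^\delta,\ \ud-u_i^\delta)\\
&\le-(\eta,h_i)_Y-\alpha_i\|h_i\|_Y^2.
\end{align*}
Multiply this by $\gamma_{i-1}$ and add \eqref{eq:step}. Since $D_i\le d_i$ and $\frac12+\alpha_i\gamma_{i-1}=\frac{\alpha_i}2(\gamma_i+\gamma_{i-1})$, the quantity $L_i:=\gamma_iD_i+\frac12\|v_i\|_Y^2$ satisfies
\begin{align*}
L_i-L_{i-1}&\le\frac{C\rho_i}{\alpha_i}-(\gamma_i+\gamma_{i-1})\Big[\frac{\alpha_i}2\|h_i\|_Y^2+(\eta,h_i)_Y\Big]\\
&\le\frac{C\rho_i}{\alpha_i}+(\gamma_i+\gamma_{i-1})\frac{\delta^2}{2\alpha_i}
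=\frac{C\rho_i}{\alpha_i}+\frac{\delta^2}2(\gamma_i^2-\gamma_{i-1}^2).
\end{align*}
As $L_0=\frac12\|w\|_Y^2\le C$, summation yields
\[
\frac{\gamma_k}2\|\ud-u_k^\delta\|^2\le L_k\le Ce_k^r+\frac{\delta^2\gamma_k^2}2,
\]
which is \eqref{eq:last}. For $k=k(\delta)\ge1$, \eqref{eq:en} gives $\delta^2\gamma_k^2\le2e_k^n\le2\tau e_k^r$. The second claim now follows from \eqref{eq:last} and Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
By \eqref{eq:last}, the stopped iterates converge strongly for every choice $k=k_\delta$ with $k_\delta\to\infty$ and $\delta^2\gamma_{k_\delta}\to0$. For attainable data, conditions and bounds of this form are known, see \cite[Theorems 3.2, 3.4]{FLR} and \cite[Theorem 3.2]{FG}.
\end{remark}

\begin{remark}
Let $\alpha_k$ be constant and let ASC hold with $\kappa<1$. Then $e_k^r\asymp k^{1-\kappa}$ and $e_k^n\asymp\delta^2k^3$. So $k(\delta)\asymp\delta^{-2/(2+\kappa)}$, and both theorems bound the error by $\mathcal O(\delta^{\kappa/(2+\kappa)})$. If one stops later, at $k\asymp\delta^{-2/(1+\kappa)}$, then \eqref{eq:last} gives the better bound $\|\ud-u_k^\delta\|=\mathcal O(\delta^{\kappa/(1+\kappa)})$.
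\end{remark}

\end{document}
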